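# Exponential Memory Capacity of Infinitely Wide Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Overparameterized autoencoders trained by gradient descent are observed to store their training examples as attractors. We show that the number of examples stored in this way can be exponential in the input dimension $d$. For a suitable $N\ge e^{cd}$, an infinitely wide softsign network of any fixed depth, trained on $N$ random unit vectors, stores all but an arbitrarily small fraction of them, each with a basin of radius at least $d^{-5}$. No map stores more than $e^{O(d\log d)}$ unit vectors with such basins. The same network is exponentially close to the identity on the whole sphere, so it memorizes while generalizing almost perfectly. Every odd sigmoid gives superpolynomial capacity, and tanh gives at least $e^{\sqrt d}$.

## 1. Introduction

An associative memory stores patterns as attracting fixed points of a map, so that a corrupted pattern is restored by iteration. The basic question about such a memory is its capacity. The network of Hopfield (1982) stores on the order of $d/\log d$ random patterns in dimension $d$ (McEliece et al., 1987), and polynomial interactions give polynomial capacity (Krotov & Hopfield, 2016). Exponential interactions give exponential capacity (Demircigil et al., 2017; Ramsauer et al., 2021; Lucibello & Mézard, 2024), as does interpolation with a sharply peaked kernel (Iatropoulos et al., 2022). These exponential memories are designed so that, close to a pattern, its own contribution outweighs all the others.

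Radhakrishnan et al. (2020) found empirically that no such design is needed. An ordinary overparameterized network, trained to reproduce its inputs, turns them into attractors. They proved this for one training example, left the case of many examples open, and suggested the neural tangent kernel (NTK) limit as a setting for it. Jiang & Pehlevan (2020) studied that limit. For several examples, their analysis concerns one hidden layer with inputs of growing norm, and they interpret attractors as a failure to learn the identity. Neither work determines how many examples can be stored. With far more than $d$ examples the network does learn the identity, and one might expect the attractors to disappear.

In this work we show that they survive up to exponentially many examples, for a network whose depth, activation and weight scale do not depend on $d$. We split the trained map into a radial contraction and a small nonlinear correction, and prove that the correction points towards the nearby training example. The proof applies whenever the kernel overfits benignly enough. The number of examples for which this holds depends on the smoothness of the activation, and rougher activations give larger bounds.

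The main difficulty is that the kernel matrix is exponentially large and far from diagonal. Kernel regression on the sphere is well understood at polynomial sample sizes (Ghorbani et al., 2021), and its test error has non-asymptotic deterministic equivalents (Misiakiewicz & Saeed, 2024). Here we need the operator norm of an input-output Jacobian at a training point, to exponentially small accuracy, in a regime where a factor $\log N$ costs as much as a factor $d$.

## 2. Wide Autoencoders

**Setup.** Fix a number $L\ge1$ of hidden layers and a gain $s>0$. For $x\in\mathbb R^d$ let
$$z^1=sW^1x,\qquad z^{l+1}=\frac{s}{\sqrt n}W^{l+1}\phi(z^l),\quad l=1,\dots,L.$$
The hidden layers have width $n$, the output $z^{L+1}$ lies in $\mathbb R^d$, and all weights start as independent standard Gaussians. As in Chizat et al. (2019), we subtract the initial function and set $f_n(x)=z^{L+1}(x;W)-z^{L+1}(x;W_0)$.

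Throughout, $\phi$ is a *sigmoid*: it is odd, bounded, nonconstant, $C^1$ and concave on $[0,\infty)$, and $\phi'$ is Lipschitz and $C^1$ outside a finite set. Examples are tanh, erf and the softsign $u/(1+|u|)$.

The examples $x_1,\dots,x_N$ are independent and uniform on the unit sphere $\mathbb S\subset\mathbb R^d$. A point is *stored with radius $r$* if it is a fixed point and the iterates of every point within distance $r$ converge to it. It is an *attractor* if this holds for some $r>0$.

**Notations.** The matrix $X\in\mathbb R^{N\times d}$ has rows $x_i^\top$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Unless stated otherwise, the constants $c,C$ and those in $O(\cdot)$ depend only on $\phi,L,s$. We write $D_\ell$ for the dimension of the spherical harmonics of degree $\ell$, and $Q_\ell$ for the Gegenbauer polynomial with $Q_\ell(1)=1$. We use their standard properties freely (Atkinson & Han, 2012).

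### 2.1. Preliminaries

Let $\Sigma^1(x,y)=\mathcal K^1(x,y)=s^2x\cdot y$. With $\zeta$ a centered Gaussian process of covariance $\Sigma^l$, define
$$\Sigma^{l+1}=s^2\,\mathbb E\,\phi(\zeta(x))\phi(\zeta(y)),\qquad \mathcal K^{l+1}=\Sigma^{l+1}+s^2\,\mathbb E\big[\phi'(\zeta(x))\phi'(\zeta(y))\big]\,\mathcal K^l. \tag{1}$$
The NTK is $\mathcal K=\mathcal K^{L+1}$. For unit vectors with $x\cdot y=t$, write $\Theta_r(t)=\mathcal K(rx,y)$ and $\Theta=\Theta_1$. These functions do not depend on $d$. We have
$$\Theta(t)=\sum_j a_jt^j=\sum_\ell c_\ell Q_\ell(t),$$
where all coefficients are nonnegative and those of even index vanish.

**Training.** All layers follow gradient flow on $\frac12\sum_i|f_n(x_i)-x_i|^2$. As $n\to\infty$, the fully trained network converges to
$$f(x)=X^\top K^{-1}\mathcal K(X,x),\qquad K=\mathcal K(X,X) \tag{2}$$
(Jacot et al., 2018; Lee et al., 2019). Every example is a fixed point of $f$, and the question is whether it attracts.

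## 3. Attractors in Function Space

We first separate the linear part of the kernel. Let $c_1(r)=d\,\mathbb E[t\,\Theta_r(t)]$ be the coefficient of $Q_1(t)=t$ in $\Theta_r$, where $t$ is a coordinate of a uniform point of $\mathbb S$. For unit $x,y$ put
$$\varrho(r)=c_1(r)/c_1,\qquad h(y,rx)=\mathcal K(y,rx)-c_1(r)\,x\cdot y .$$
With $H=h(X,X)$, define
$$g(x)=X^\top H^{-1}h(X,x),\qquad M=(I+c_1X^\top H^{-1}X)^{-1}.$$
Since $K=H+c_1XX^\top$, we have $X^\top K^{-1}=MX^\top H^{-1}$. Therefore
$$f(rx)=\varrho(r)\,x+M\big(g(rx)-\varrho(r)\,x\big),\qquad x\in\mathbb S. \tag{3}$$
The first term preserves directions and pulls the radius towards one.

**Lemma 1 (Radial contraction).** *The kernel $\mathcal K$ has a $C^1$ feature map on $\mathbb R^d\setminus\{0\}$. There are constants $\rho<1$ and $c>0$ such that, for all large $d$, we have $c_1\ge c$ and $|\varrho(r)-1|\le\rho|r-1|$ whenever $|r-1|\le c$.*

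Motion along the sphere comes from the second term in (3). If $g$ is nearly flat at $x_i$ and $M$ is nearly a small multiple of $I$, then each iteration takes a small step towards $x_i$.

To state when this happens, set $\lambda_1=0$ and $\lambda_\ell=Nc_\ell/(Nc_\ell+\kappa D_\ell)$ for $\ell\ne1$, where $\kappa>0$ is the unique solution of $\sum_\ell D_\ell\lambda_\ell=N$. Let
$$V=\frac1N\sum_\ell D_\ell\lambda_\ell^2,\qquad \varepsilon=\frac{\kappa d}{\kappa d+c_1N}.$$
The effective ridge $\kappa$ and the quantity $V$ are familiar from kernel learning curves, where $V/(1-V)$ is the predicted excess risk from interpolating unit label noise (Bordelon et al., 2020; Simon et al., 2023).

**Theorem 1 (Benign overfitting creates attractors).** *Let $N\ge d^{10}$ and $\eta=(V+1/d)^2\,d\log N$. For each $i$, with probability at least $1-C\eta^{1/3}$, the iterates $f^j$ of $f$ satisfy*
$$|f^j(x)-x_i|\le 3d\,(1-\varepsilon/8)^j\,|x-x_i|\qquad\text{for all } j\ge0 \text{ and } |x-x_i|\le\kappa/d^3,$$
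*and $\sup_{x\in\mathbb S}|f(x)-x|\le C\sqrt{d/N}$.*

In particular, the Jacobian of $f$ at $x_i$ has spectral radius less than one.

The proof compares $g$ with the independent sum $\sum_jq(x_j\cdot x)x_j$, where $q$ is the equivalent kernel (Silverman, 1984; Sollich & Williams, 2004). We bound the Jacobian of this sum in operator norm. We then rewrite interpolation as a linear system whose inverse stays bounded, however ill conditioned $H$ is. This shows that the remainder is of second order, and so small that a Frobenius norm bound on its Jacobian suffices.

## 4. Capacity and the Smoothness of the Activation

It remains to find large sample sizes at which $V$ is small. Define
$$T(m)=\sum_{j>m}a_j,\qquad G(m)=1+\log\frac{T(m)}{T(12m)} .$$

**Lemma 2 (Good sample sizes).** *Let $m$ be an integer with $20\le m\le d/600$ and $G(m)\le d/16$. There is an $N$ with $(d/m)^m\le N\le(d/m)^{3m}$ for which $V\le128\,G(m)/d$ and $\kappa\ge T(12m)/4$.*

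**Lemma 3 (Tails of the NTK).** *At every depth, $T(m)>0$ for all $m$. Moreover $T(m)\asymp m^{-3/2}$ for softsign, $T(m)\ge e^{-C\sqrt m}$ for tanh, and $T(m)\ge e^{-Cm}$ for erf.*

**Theorem 2 (Capacity).** *Fix any depth $L\ge1$ and gain $s>0$.*

1. *Let $\phi$ be softsign. For every $\delta\in(0,1)$ there is $c_\delta>0$ such that, for all large $d$, some $N\ge e^{c_\delta d}$ has the following property. With probability at least $1-\delta$, at least $(1-\delta)N$ examples are stored with radius $d^{-5}$, and $\sup_{x\in\mathbb S}|f(x)-x|\le e^{-c_\delta d/3}$.*
2. *For every sigmoid and every $A>0$, there are sample sizes $N\ge d^A$ at which the fraction of examples that are attractors tends to one in probability as $d\to\infty$. One can take $N\ge\exp(d^{1/2})$ for tanh and $N\ge\exp(d^{1/3})$ for erf.*

*Proof.* The $N$ of Lemma 2 is at least $(d/20)^{20}\ge d^{10}$. By Theorem 1, each example fails with probability at most
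$$p=C\Big(G(m)^2\,\frac md\log\frac dm\Big)^{1/3}.$$
By Markov's inequality, the failing fraction exceeds $\sqrt p$ with probability at most $\sqrt p$.

For softsign, $G$ is bounded. Take $m=\lceil c_\delta d\rceil$ with $c_\delta$ so small that $p\le\delta^2$. The radius is then $\kappa/d^3\ge cd^{-9/2}\ge d^{-5}$.

For a general sigmoid, take a fixed $m\ge\max(20,A+1)$. For tanh, $G(m)\le C\sqrt m$ and we take $m=\lceil3d^{1/2}/\log d\rceil$. For erf, $G(m)\le Cm$ and we take $m=\lceil 2d^{1/3}/\log d\rceil$. In each case $p\to0$. ∎

Basins of distinct attractors are disjoint. Comparing volumes, no map stores more than $(1+d^5)^d$ unit vectors with radius $d^{-5}$. The softsign capacity is therefore optimal among all associative memories, up to a factor $O(\log d)$ in the exponent.

With one hidden layer, the attractors also exist in finite networks.

**Proposition 1 (Finite width).** *Let $L=1$, and fix data for which $K$ is invertible. Suppose the Jacobian of $f$ at $x_i$ has spectral radius less than one. With probability tending to one as $n\to\infty$, gradient flow converges to a network for which $x_i$ is an attractor.*

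## 5. Conclusion

We have shown that gradient flow on a fixed, standard architecture can produce an associative memory of exponential capacity, and that accurate reconstruction of unseen inputs does not rule out memorization.

Our guarantee concerns most examples, at suitably chosen sample sizes, for uniform data and a network with zero initial output. We do not claim it for every $N$. We give no bound on the required width, and we do not claim that the exponents for tanh and erf are sharp. Retrieval is slow, since the guaranteed contraction per step is $O(d/N)$. Whether trained networks can combine exponential capacity with fast retrieval remains open.

## A. Proof of Lemma 1

**Feature map.** Suppose $\Sigma^l$ and $\mathcal K^l$ have $C^1$ feature maps. Then $x\mapsto\zeta(x)$ is $C^1$ into a Gaussian Hilbert space, hence into $L^4$, and $\zeta(x)$ has no atoms for $x\neq0$. Both $\phi$ and $\phi'$ are Lipschitz and $C^1$ outside a finite set. By dominated convergence, $\phi(\zeta(x))$ and $\phi'(\zeta(x))$ are $C^1$ maps into $L^2$. Sums and products of kernels correspond to direct sums and tensor products of features, so (1) gives the first claim by induction.

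**Reduction to $t=0$.** It follows that $\partial_r\partial_t\Theta_r(t)$ is continuous for $|t|<1$. We have $\mathbb Et=0$, $d\,\mathbb Et^2=1$ and $d\,\mathbb Et^4\to0$. Hence $c_1(r)\to\partial_t\Theta_r(0)$ as $d\to\infty$, together with its derivative in $r$, uniformly near $r=1$. It suffices to show that $\partial_t\Theta_1(0)>0$ and that
$$\rho_0=\partial_r\log\partial_t\Theta_r(0)\big|_{r=1}\in(-1,1).$$

Let $Z$ be standard Gaussian. Put $s_1(r)=sr$, $s_{l+1}(r)^2=s^2\,\mathbb E\phi(s_l(r)Z)^2$, and
$$\mu(\sigma)=\mathbb E\phi'(\sigma Z)=\sigma^{-1}\mathbb E[Z\phi(\sigma Z)]>0 .$$
By oddness, all $\Sigma^l$ and $\mathcal K^l$ vanish at $t=0$. Differentiating (1) there gives
$$\partial_t\Theta_r(0)=(L+1)\,s^{2L+2}\,r\prod_{l=1}^L\mu(s_l(r))\,\mu(s_l(1))>0 .$$

**The bound on $\rho_0$.** Write $\phi_l=\phi(s_l(1)Z)$, and let $e_l$ be $d\log s_l/d\log r$ at $r=1$. Then $e_1=1$, and $e_l>0$ because $\mathbb E[Z\phi(\sigma Z)\phi'(\sigma Z)]>0$. The identity $\sigma\partial_\sigma\mathbb EF(\sigma Z)=\mathbb E[(Z^2-1)F(\sigma Z)]$ gives
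$$\rho_0=1-\sum_{l=1}^Le_l\Big(3-\frac{\mathbb E Z^3\phi_l}{\mathbb E Z\phi_l}\Big),\qquad 2(e_l-e_{l+1})=e_l\Big(3-\frac{\mathbb E Z^2\phi_l^2}{\mathbb E\phi_l^2}\Big).$$
The ratio $\phi_l/Z$ is a positive, nonincreasing, nonconstant function of $|Z|$. Reweighting a law by such a function lowers the mean of $Z^2$. Applying this to the successive weights $Z^2$, $Z\phi_l$ and $\phi_l^2$, we get
$$3>\frac{\mathbb E Z^3\phi_l}{\mathbb E Z\phi_l}\ge\frac{\mathbb E Z^2\phi_l^2}{\mathbb E\phi_l^2}.$$
Thus $1>\rho_0\ge1-2\sum_l(e_l-e_{l+1})=2e_{L+1}-1>-1$. ∎

## B. Proof of Theorem 1

Put $v=V+1/d$. We may assume that $\eta$ is below a small constant, since otherwise the claim is empty. As $vd\ge1$,
$$\log N\le\eta d,\qquad v\log N\le\eta,\qquad dv^2\le\eta .$$
In particular $d$ is large. The equation for $\kappa$ gives $\kappa\le\Theta(1)$, so $\varepsilon\le Cd/N$. Set
$$k=\lceil3\log N\rceil,\qquad \tau=\sqrt{8\log N/d},\qquad \omega_\ell=\ell(\ell+d-2).$$
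Then $\omega_k\le Cd\log N\le d^2$, and $\mathbb P(|x_i\cdot x_j|>\tau)\le2N^{-4}$ for $i\ne j$.

Let $(Y_\alpha)$ be an orthonormal basis of spherical harmonics, with $\lambda_\alpha$ and $\omega_\alpha$ determined by the degree. The subscripts $\le k$ and $>k$ denote projections by degree, and $\nabla$ is the spherical gradient. Recall that $\mathbb E|\nabla F|^2=\sum_\alpha\omega_\alpha F_\alpha^2$ for $F=\sum_\alpha F_\alpha Y_\alpha$.

Lemma 1 gives $\Theta(1)-\Theta(t)\le C(1-t)$. Since $|Q_\ell'|\le Q_\ell'(1)=\omega_\ell/(d-1)$, Fatou's lemma yields
$$\sum_\ell c_\ell\omega_\ell\le Cd. \tag{4}$$
This justifies the termwise first derivatives below.

### B.1. The equivalent kernel

Let $p_\ell=D_\ell\lambda_\ell/N$, so that $\sum_\ell p_\ell=1$. Define
$$q(x\cdot y)=\sum_\ell p_\ell Q_\ell(x\cdot y)=\frac1N\sum_\alpha\lambda_\alpha Y_\alpha(x)Y_\alpha(y),\qquad \psi(x)=\frac{(\lambda_\alpha Y_\alpha(x))_\alpha}{\sqrt N}\in\ell^2 .$$
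Let $\Lambda=\operatorname{diag}(\lambda_\alpha)$. The addition theorem, orthogonality and $\lambda_1=0$ give, for uniform $y$,
$$\begin{gathered}|\psi(x)|^2=V,\qquad \mathbb E_y\,q(x\cdot y)q(y\cdot z)=\psi(x)\cdot\psi(z)/N,\\ \mathbb E_y\,q(x\cdot y)\psi(y)=\Lambda\psi(x)/N,\qquad \mathbb E_y\,q(x\cdot y)\,y=0,\qquad \mathbb E_y\,\psi(y)y^\top=0 .\end{gathered} \tag{5}$$

*High degrees.* We have $\lambda_\ell\le N/D_\ell$ and
$$D_\ell\ge\binom{\ell+d-2}{d-2}\ge\frac{\omega_\ell}{d^2}\binom{\ell+d-4}{d-4}\ge\frac{\omega_\ell}{d^2}\,2^{\min(\ell,d-4)}.$$
Since $2^k\ge N^2$, it follows that
$$\sup_{\ell>k}\omega_\ell\lambda_\ell\le\frac{d^2}N,\qquad w:=\sum_\ell p_\ell\omega_\ell\lambda_\ell\le\omega_kV+\frac{d^2}N\le Cdv\log N. \tag{6}$$
Note that $\|\nabla\psi(x)\|_F^2=N\,\mathbb E_y|\nabla_xq(x\cdot y)|^2=w$. Also $vw\le C\eta$ and $w/d\le C\eta$.

*Pointwise bounds.* Laplace's formula reads $Q_\ell(t)=\mathbb E(t+\mathrm i z\sqrt{1-t^2})^\ell$, where $z$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Let
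$$\beta_j=\sup_{|t|\le2\tau}\mathbb E\,\big|t+\mathrm iz\sqrt{1-t^2}\big|^j,$$
which is nonincreasing in $j$. For $|t|\le2\tau$, differentiation gives
$$|Q_\ell(t)|\le\beta_\ell,\qquad |Q_\ell'(t)|\le C\ell\beta_{\ell-1},\qquad |Q_\ell''(t)|\le C\ell^2\beta_{\ell-2}.$$
Since $\|z\|_{L^j}\le\sqrt{j/(d-1)}$, we have $\beta_j\le(C\log N/d)^{j/2}\le e^{-j}$ for $j\le k$.

Take $j=6$ if $\log N\le d^{1/4}$, and $j=\lceil2\log d\rceil$ otherwise. In both cases $\beta_j\le d^{-2}$ and $\sum_{\ell\le j}p_\ell\le(d+1)^j/N\le d^{-2}$. Therefore
$$\sum_\ell p_\ell|Q_\ell(t)|\le2d^{-2},\qquad |q_{\le k}'(t)|\le C/d\qquad(|t|\le\tau). \tag{7}$$

### B.2. A good event

In this subsection and the next we use the first $N'$ examples, where $N'\in\{N-1,N\}$. The symbols $X,H,g$ refer to these examples, while $\kappa,q,\psi$ stay fixed.

Let $I+\Delta$ be the Gram matrix of $q$, and let $\Psi:\ell^2\to\mathbb R^{N'}$ have rows $\psi(x_j)$. Let $\mathcal E_{N'}$ be the event that

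- $\frac12I\preceq I+\Delta\preceq3I$;
- $|\Psi b|^2\ge|b|^2/8$ for all $b$ supported on $\{\alpha:\lambda_\alpha\ge\frac12\}$;
- $\|X\|^2\le2N/d$.

We claim that $\mathbb P(\mathcal E_{N'}^c)\le C\eta^{1/3}$. The last condition fails with probability at most $d^2/N$, because $\mathbb E\|X^\top X-(N'/d)I\|_F^2\le N$. For the others, put $\sigma=\eta^{1/3}$ and split $q=q_++q_-$ according to whether $\lambda_\ell\ge\sigma$ or $\lambda_\ell<\sigma$.

*The part $q_+$.* It involves $D_+\le NV/\sigma^2$ harmonics, and $q_+(1)\le V/\sigma\le\frac14$. The vector $Y_+(x)$ of these harmonics is isotropic and has squared norm $D_+$. By the matrix Chernoff bound (Tropp, 2012), the spectrum of $N^{-1}\sum_jY_+(x_j)Y_+(x_j)^\top$ lies in $[\frac12,\frac32]$ except with probability
$$2D_+e^{-cN/D_+}\le2N\exp(-c\eta^{-1/3}\log N)\le1/N .$$
This gives the second condition, and bounds the Gram matrix of $q_+$ by $\frac32I$.

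*The part $q_-$.* Write its Gram matrix as $q_-(1)I+\Delta_-$. We use decoupling, as in Vershynin (2012, Section 5.5), and the following inequality (Tropp, 2016). For independent positive semidefinite matrices $Z_i$ of dimension at most $N$,
$$\mathbb E\Big\|\sum Z_i\Big\|\le2\Big\|\sum\mathbb EZ_i\Big\|+C\log N\;\mathbb E\max_i\|Z_i\| . \tag{8}$$
Averaging over a random set of indices $U$ gives $\mathbb E\|\Delta_-\|^2\le16\max_U\mathbb E\|(\Delta_-)_{U,U^c}\|^2$. Given the points in $U^c$, the rows of this block are independent. The second moment matrix of each row is at most $\sigma/N$ times the Gram matrix of $q_-$ on $U^c$. By (8),
$$\mathbb E\|(\Delta_-)_{U,U^c}\|^2\le2\sigma(1+\mathbb E\|\Delta_-\|)+C\log N\;\mathbb E\max_{i\in U}\sum_{j\notin U}q_-(x_i\cdot x_j)^2 .$$
Now condition on the points in $U$ and apply (8) to diagonal matrices indexed by $j$. By (7), the last expectation is at most $2V+C\log N\,(d^{-4}+N^{-2})\le Cv$. Thus
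$$\mathbb E\|\Delta_-\|^2\le C\sigma(1+\mathbb E\|\Delta_-\|)+C\eta,$$
and so $\mathbb E\|\Delta_-\|^2\le C\sigma$. Hence $\|\Delta_-\|\le\frac14$ except with probability $C\sigma$. Since $\frac34\le q_-(1)\le1$, the first condition follows.

The eigenvalues of $h$ on $L^2(\mathbb S)$ are $\kappa\lambda_\alpha/(N(1-\lambda_\alpha))$. So on $\mathcal E_{N'}$ we also have $H\succeq\kappa(I+\Delta)\succeq\frac\kappa2I$.

### B.3. Interpolation as a stable linear system

Work on $\mathcal E_{N'}$. Let $F=\sum_\alpha F_\alpha Y_\alpha$ be the $h$-interpolant of labels $y\in\mathbb R^{N'}$, and put $a=\kappa H^{-1}y$ and $b=\sqrt N(F_\alpha)_\alpha$. The formula for the eigenvalues of $h$ gives $b=\Lambda b+\Psi^\top a$, that is,
$$F(x)=\psi(x)\cdot b+\sum_ja_j\,q(x_j\cdot x). \tag{9}$$
Thus $(a,b)$ solves the following system with $y'=0$:
$$(I+\Delta)a+\Psi b=y,\qquad \Psi^\top a-(I-\Lambda)b=y'. \tag{10}$$

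*Stability.* We show that every solution of (10) satisfies
$$|a|+|b|\le C(|y|+|y'|). \tag{11}$$
Eliminating $a$ gives $Sb=\Psi^\top(I+\Delta)^{-1}y-y'$, where $S=I-\Lambda+\Psi^\top(I+\Delta)^{-1}\Psi$. Since $\Psi\Psi^\top\preceq I+\Delta\preceq3I$, it suffices to bound $S$ below.

Write $b=b'+b''$, where $b'$ is the part on $\{\lambda_\alpha\ge\frac12\}$. Then $|b''|^2\le2b^\top Sb$ and $|\Psi b|^2\le3b^\top Sb$. Consequently
$$|b'|^2\le8|\Psi b'|^2\le16\big(|\Psi b|^2+3|b''|^2\big)\le144\,b^\top Sb .$$
So $S\succeq I/146$, which proves (11).

*An approximate solution.* Let $(A,B)$ be the solution for the label matrix $X$, which corresponds to $g$. Put $A_1=(I-\Delta)X$ and $B_1=\Psi^\top X$. Their residuals in (10) are
$$(\Psi\Psi^\top-\Delta^2)X\qquad\text{and}\qquad(\Lambda\Psi^\top-\Psi^\top\Delta)X .$$
To bound them, note that if a Hilbert space valued function $\varphi(y,z)$ has mean zero in each variable separately, then expanding the square gives
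$$\mathbb E\Big|\sum_{j\ne l}\varphi(x_j,x_l)\Big|^2\le2N^2\,\mathbb E|\varphi|^2 . \tag{12}$$
Write $q_{ij}=q(x_i\cdot x_j)$ and $\psi_j=\psi(x_j)$. Row $i$ of the first residual is
$$\Big(V-\sum_{j\ne i}q_{ij}^2\Big)x_i\;-\sum_{\substack{j\ne l\\ j,l\ne i}}\Big(q_{ij}q_{jl}-\frac{\psi_i\cdot\psi_l}N\Big)x_l\;+\;\Big(1-\frac{N'-2}N\Big)\sum_{l\ne i}(\psi_i\cdot\psi_l)x_l .$$
The coefficient of $x_i$ has mean at most $2V/N$. By (7), its variance is at most $N\,\mathbb Eq_{ij}^4\le4d^{-4}V+2N^{-3}$. By (5), we may apply (12) to the second term conditionally on $x_i$, which bounds its second moment by $2N^2(V/N)^2$. The third term has norm at most $3V$. So each row has second moment at most $Cv^2$.

The second residual is
$$-\sum_{j\ne l}\Big(q_{jl}\psi_j-\frac{\Lambda\psi_l}N\Big)x_l^\top+\Big(1-\frac{N'-1}N\Big)\sum_l\Lambda\psi_lx_l^\top .$$
By (5) and (12), its first term has second moment at most $2NV^2$. Its second term has norm at most $2\sqrt V$. Now (11) gives
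$$\mathbb E\,\mathbf 1_{\mathcal E_{N'}}\big(\|A-A_1\|_F^2+\|B-B_1\|_F^2\big)\le CNv^2 . \tag{13}$$

*Consequences for $g$.* The function $g_1(x)=\sum_jq(x_j\cdot x)x_j$ has harmonic coefficients $B_1/\sqrt N$, and $\mathbb E\|g_1\|_{L^2}^2\le V$ by (5). For high degrees, the identity $B=\Lambda B+\Psi^\top A$, together with (6) and (11), gives
$$\|\nabla g_{>k}\|_{L^2}^2\le\frac{2d^2}{N^2}\Big(\|B\|_F^2+\operatorname{tr}A^\top(I+\Delta)A\Big)\le\frac{Cd^2}N .$$
Let $\bar g=(g_1)_{\le k}$. Using (13) for the low degrees, we obtain
$$\mathbb E\,\mathbf 1_{\mathcal E_{N'}}\|g\|_{L^2}^2\le Cv,\qquad \mathbb E\,\mathbf 1_{\mathcal E_{N'}}\|\nabla(g-\bar g)\|_{L^2}^2\le C\omega_kv^2+\frac{Cd^2}N\le C\eta . \tag{14}$$

### B.4. The Jacobian at a training example

By symmetry take $i=N$, and write $x_*=x_N$ and $P=I-x_*x_*^\top$. From now on $X,H,A,g$ refer to all $N$ examples, while $g^-$ and $\bar g^-$ are built from the first $N-1$.

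We work on the event where $\mathcal E_N$ and $\mathcal E_{N-1}$ hold and $|x_j\cdot x_*|\le\tau$ for all $j<N$. A bounded number of times, we apply Markov's inequality to bound a variable by $\eta^{-1/6}$ times its root mean square on this event. Each use costs probability $\eta^{1/3}$.

*The matrix $M$.* Let $R=\frac dNX^\top A-I$, so that $M^{-1}=\varepsilon^{-1}(I+(1-\varepsilon)R)$. We have
$$X^\top A=X^\top X-X^\top\Delta X+X^\top(A-A_1),$$
and $\mathbb E\|X^\top\Delta X\|_F^2\le2NV$ by (12). Hence (13) gives $\mathbb E\,\mathbf 1_{\mathcal E_N}\|R\|_F^2\le Cdv^2$. By exchangeability,
$$\mathbb E\,\mathbf 1_{\mathcal E_N}|Rx_*|^2=N^{-1}\mathbb E\,\mathbf 1_{\mathcal E_N}\|RX^\top\|_F^2\le Cv^2 .$$
Applying Markov's inequality and inverting, we get
$$M=\varepsilon(I+E),\qquad\|E\|\le C\eta^{1/3},\qquad|Ex_*|\le C\eta^{-1/6}v . \tag{15}$$

*Adding the last example.* Let $u$ be the $h$-interpolant that equals $1$ at $x_*$ and $0$ at the other examples. Then
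$$g=g^-+\big(x_*-g^-(x_*)\big)u . \tag{16}$$
Apply (9) and (11) to $u$. The term $q(x_*\cdot x)$ has zero gradient at $x_*$, so
$$|\nabla u(x_*)|^2\le C\Big(w+\sum_{j<N}|\nabla_xq(x_j\cdot x)|_{x=x_*}^2\Big).$$
The right side has mean at most $Cw$. Also $x_*$ is independent of $g^-$ and $\mathcal E_{N-1}$, so (14) controls values at $x_*$. Finally, $\nabla\bar g^-(x_*)$ is a sum of conditionally independent centered matrices, with $\mathbb E\|\nabla\bar g^-(x_*)\|_F^2\le w$. Markov's inequality gives
$$\begin{gathered}|g^-(x_*)|\le C\eta^{-1/6}\sqrt v\le1,\qquad \|\nabla(g^--\bar g^-)(x_*)\|\le C\eta^{1/3},\\ |\nabla u(x_*)|+\|\nabla\bar g^-(x_*)\|\le C\eta^{-1/6}\sqrt w .\end{gathered} \tag{17}$$

*The leading term.* For $j<N$ put $t_j=x_j\cdot x_*$, $y_j=Px_j/|Px_j|$ and $\gamma_j=(1-t_j^2)q_{\le k}'(t_j)$. Then
$$P\nabla\bar g^-(x_*)=\sum_{j<N}\gamma_jy_jy_j^\top .$$
The $\gamma_j$ are independent. They are centered, since the summands are centered and have trace $\gamma_j$. Moreover $\mathbb E\sum_j\gamma_j^2\le w$, and $\max_j|\gamma_j|\le C/d$ by (7).

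Given $x_*$ and the $t_j$, the $y_j$ are independent uniform unit vectors in $x_*^\perp$. For a fixed unit $e\perp x_*$, the variables $(d-1)(e\cdot y_j)^2-1$ are centered and have bounded subexponential norm. Bernstein's inequality and a $\frac14$-net of size $9^d$ give, except with probability $2e^{-d/2}$,
$$\Big\|\sum_j\gamma_jy_jy_j^\top\Big\|\le\frac{|\sum_j\gamma_j|}{d-1}+C\Big(\frac1d\sum_j\gamma_j^2\Big)^{1/2}+C\max_j|\gamma_j| .$$
By Markov's inequality and $w/d\le C\eta$, this is at most $C\eta^{1/3}$.

Let $\Gamma=\nabla g(x_*)$. Combining this bound with (16), (17), $Px_*=0$ and $vw\le C\eta$, we get
$$\|P\Gamma\|\le C\eta^{1/6},\qquad \|\Gamma\|\le\sqrt d,\qquad |Ex_*|\,\|\Gamma\|\le C\eta^{1/6}.$$
Decompose $\Gamma=P\Gamma+x_*x_*^\top\Gamma$ and use (15). For every unit $e\perp x_*$, this gives
$$PM(\Gamma e-e)=-\varepsilon e+O(\varepsilon\eta^{1/6}),\qquad|M(\Gamma e-e)|\le C\varepsilon\sqrt d . \tag{18}$$

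### B.5. The Taylor remainder

Let $x(\theta)=x_*\cos\theta+e\sin\theta$. We claim that, for all unit $e\perp x_*$ and $0\le\theta\le1/d$,
$$|g(x(\theta))-x_*-\theta\Gamma e|\le Cd^2\theta^2/\kappa . \tag{19}$$
By (16), it suffices to bound the first order Taylor remainders of $g^-_{\le k}$, $u_{\le k}$ and $g_{>k}$.

*The term $F=g^-_{\le k}$.* Consider the rotation fields $\mathsf L_{ab}=x_a\partial_b-x_b\partial_a$ for $a<b$. Let $Z_j(x)^2$ be the sum of $|\mathsf L_{a_1b_1}\cdots\mathsf L_{a_jb_j}F(x)|^2$ over all choices of $j$ fields. The fields are skew-adjoint and commute with the Laplacian $\sum_{a<b}\mathsf L_{ab}^2$. Hence $\|Z_j\|_{L^2}\le\omega_k^{j/2}\|F\|_{L^2}\le d^j\|F\|_{L^2}$.

The rotation in the plane of $x_*$ and $e$ is generated by a combination of these fields with a unit coefficient vector. So the $j$-th derivative of the trigonometric polynomial $F(x(\theta))$ at $0$ has norm at most $Z_j(x_*)$, for every $e$. Its remainder is therefore at most
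$$d^2\theta^2\sum_{j\ge2}\frac{Z_j(x_*)}{d^j\,j!}.$$
By (14), the sum has root mean square at most $C\sqrt v$. By Markov's inequality it is at most $1$.

*The term $u_{\le k}$.* The squared norm of $u$ in the reproducing kernel Hilbert space (RKHS) of $h$ is $(H^{-1})_{NN}\le2/\kappa$. Hence $\sup|u_{\le k}|\le C/\sqrt\kappa$. Bernstein's inequality for trigonometric polynomials bounds the remainder by $Ck^2\theta^2/\sqrt\kappa$.

*The term $g_{>k}$.* It equals $\kappa^{-1}\sum_jA_j\sum_{\ell>k}c_\ell Q_\ell(x_j\cdot x)$, where $A_j$ now denotes row $j$ of $A$. From $H\succeq\frac\kappa2I$ we get $\sum_j|A_j|\le2N$, and (16) gives $|A_N|\le4$.

The term $j=N$ has remainder at most $4\kappa^{-1}(\Theta(1)-\Theta(\cos\theta))\le C\theta^2/\kappa$. For $j<N$ we have $|x_j\cdot x(\theta)|\le2\tau$. By (4) and $\beta_{k-1}\le CN^{-3}$, these terms together have second derivative at most $CN\kappa^{-1}dN^{-3}$.

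Since $\kappa\le C$, the three bounds prove (19).

### B.6. Iterating the map

From $MX^\top H^{-1}XM\preceq M/c_1$ we get $\|MX^\top H^{-1/2}\|\le C\sqrt\varepsilon$. Also, every $F$ in the RKHS of $h$ satisfies $|H^{-1/2}F(X)|\le\|F\|_h$.

Taking $F=h(\cdot,x)$ with $x\in\mathbb S$ gives $|Mg(x)|\le C\sqrt\varepsilon$. By (3), $|f(x)-x|\le C\sqrt{d/N}$, which is the last claim of the theorem.

Next take $F=h(\cdot,rx)-h(\cdot,x)$. This is the orthogonal projection of $\mathcal K(\cdot,rx)-\mathcal K(\cdot,x)$ away from degree one, in the RKHS of $\Theta$. By Lemma 1, $\|F\|_h\le C|r-1|$ for $r$ near one. Hence
$$|M(g(rx)-g(x))|\le C\sqrt\varepsilon\,|r-1| . \tag{20}$$

Write a point near $x_*$ as $x=r\,x(\theta)$ with $\theta\ge0$. Put $\delta=|r-1|$ and $\Phi(x)=\tan\theta+\delta/d$, and suppose that $\Phi(x)\le3\kappa/d^3$. By (3) and (18)–(20), we have $f(x)=\varrho(r)x(\theta)+\xi$, where
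$$P\xi=-\varepsilon\theta e+O\big(\varepsilon\eta^{1/6}\theta+\sqrt\varepsilon\,\delta\big),\qquad|\xi|\le C\varepsilon\sqrt d\,\theta+C\sqrt\varepsilon\,\delta .$$
The coordinates $\theta',\delta'$ of $f(x)$ therefore satisfy
$$\tan\theta'\le\frac{(1-\varepsilon/2)\varrho(r)\sin\theta+C\sqrt\varepsilon\,\delta}{\varrho(r)\cos\theta-|\xi|}\le(1-\varepsilon/4)\tan\theta+C\sqrt\varepsilon\,\delta,$$
and, by Lemma 1,
$$\delta'\le(\rho+C\sqrt\varepsilon)\,\delta+C\varepsilon\sqrt d\,\tan\theta .$$
Since $d\sqrt\varepsilon\le Cd^{-7/2}$, for large $d$ we get
$$\Phi(f(x))\le\Big(1-\frac\varepsilon4+\frac{C\varepsilon}{\sqrt d}\Big)\tan\theta+\big(\rho+Cd\sqrt\varepsilon\big)\frac\delta d\le(1-\varepsilon/8)\,\Phi(x).$$
So the region $\{\Phi\le3\kappa/d^3\}$ is invariant. Near $x_*$ we have $|x-x_*|/d\le\Phi(x)\le3|x-x_*|$. The region therefore contains the ball of radius $\kappa/d^3$, and iteration gives the stated bound. All discarded events have total probability at most $C\eta^{1/3}$. ∎

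## C. Proof of Lemma 2

**From Taylor tails to harmonic tails.** Let $R_k=\sum_{\ell>k}c_\ell$. Expand $t^j=\sum_{\ell\le j}\pi_{j\ell}Q_\ell(t)$. The weights $\pi_{j\ell}$ are nonnegative and sum to one, so $R_m\le T(m)$.

We also have $\pi_{j\ell}=D_\ell\,\mathbb E[t^jQ_\ell(t)]\le D_\ell\,\mathbb E|t|^j$. Use $\mathbb Et^{2i}\le(i/d)^i$ and $\sum_{\ell\le 3m}D_\ell\le\binom{d+3m}{3m}$. For $j>12m$ these give
$$\sum_{\ell\le3m}\pi_{j\ell}\le\Big(\frac{2ed}{3m}\Big)^{3m}\Big(\frac{6m}d\Big)^{6m}=\Big(\frac{24em}d\Big)^{3m}\le\frac12 .$$
Thus $R_{3m}\ge T(12m)/2$.

**Choice of a degree.** The sequence $D_\ell$ is nondecreasing, and for $\ell\le3m$,
$$\frac{D_\ell}{D_{\ell+1}}\le\frac{\ell+1}{\ell+d-2}\le\vartheta:=\frac{4m}d .$$
For odd $k\in[m,2m]$, define
$$S_k=\sum_{\ell>k}\frac{c_\ell}{R_k}\sqrt{\frac{D_k}{D_\ell}}\;\le\sum_{k<\ell\le3m}\frac{c_\ell}{R_{\ell-1}}\,\vartheta^{(\ell-k)/2}+\vartheta^{m/2}.$$
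Only odd $\ell$ contribute, so $(\ell-k)/2$ is a positive integer. Also $c_\ell/R_{\ell-1}\le\log(R_{\ell-1}/R_\ell)$ and $\vartheta^{m/2}\le1/d$. Averaging over the at least $m/2$ choices of $k$, we find one with
$$S_k\le\frac{4\vartheta}m\log\frac{R_m}{R_{3m}}+\frac1d\le v_0:=\frac{16\,G(m)}d\le1 .$$

**Choice of $N$.** Take $N=\lfloor D_k/v_0\rfloor$. Then
$$(d/m)^m\le D_m\le N\le d\binom{d+2m}{2m}\le(d/m)^{3m}.$$
For odd $\ell>k$ we have $Nc_\ell/(D_\ell R_k)\le(S_k/v_0)\sqrt{D_k/D_\ell}\le\frac12$. Hence
$$\sum_{\ell>k}\frac{c_\ell}{Nc_\ell/D_\ell+R_k/2}\ge1 .$$
The defining equation of $\kappa$ is $\sum_{\ell\ne1}c_\ell/(Nc_\ell/D_\ell+\kappa)=1$. By monotonicity, $\kappa\ge R_k/2\ge T(12m)/4$.

Finally, use $\lambda_\ell\le1$ for $\ell\le k$ and $\lambda_\ell\le Nc_\ell/(\kappa D_\ell)$ for $\ell>k$. This gives
$$V\le\frac{2D_k}N+\frac{4N}{D_k}S_k^2\le8v_0 . \qquad ∎$$

## D. Proof of Lemma 3

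Let $b_j(\sigma)$ be the normalized Hermite coefficients of $\phi(\sigma\,\cdot)$, and put $s_l=s_l(1)$ and $F_l(t)=s^2\sum_jb_j(s_l)^2t^j$. On the sphere, (1) reads
$$\Sigma^{l+1}=F_l(\Sigma^l/s_l^2),\qquad\mathcal K^{l+1}=\Sigma^{l+1}+s_l^{-2}F_l'(\Sigma^l/s_l^2)\,\mathcal K^l .$$
All power series here have nonnegative coefficients, and $F_l'(0)>0$. Hence $a_j\ge c\,j\,b_j(s)^2$. A sigmoid is not a polynomial, so $T(m)>0$.

For the three named activations, $\phi'(u)=\int e^{\mathrm i\xi u}\nu(\xi)\,d\xi$ with
$$\nu_{\text{softsign}}=\frac1\pi\int_0^\infty\frac{y^2e^{-y}}{y^2+\xi^2}\,dy\asymp\frac1{1+\xi^2},\qquad\nu_{\tanh}=\frac{\xi}{2\sinh(\pi\xi/2)},\qquad\nu_{\operatorname{erf}}=\frac{e^{-\xi^2/4}}\pi .$$
For odd $j$, Gaussian integration by parts and Stirling's formula give
$$|b_j(\sigma)|=\frac1{\sqrt{j!}}\int_{\mathbb R}y^{j-1}e^{-y^2/2}\,\nu(y/\sigma)\,dy\asymp j^{-3/4}\,\mathbb E\,\nu(\chi_j/\sigma),$$
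where $\chi_j$ is a chi variable with $j$ degrees of freedom. Each $\nu$ decreases in $|\xi|$, and $\mathbb P(\chi_j^2\le2j)\ge\frac12$. This proves the three lower bounds.

For the softsign upper bound, $\mathbb E\chi_j^{-2}=1/(j-2)$ gives $b_j(s_l)^2\le Cj^{-7/2}$. So for $t,t'\in[0,1]$,
$$|F_l''(t)-F_l''(t')|\le C\sum_jj^{-3/2}\min(1,j|t-t'|)\le C|t-t'|^{1/2}.$$
Thus $F_l$ and $F_l'$ lie in $C^{1,1/2}[0,1]$. This class is closed under sums, products and composition, so it contains $\Theta$. Therefore
$$(1-1/e)\,m\,T(m)\le\Theta'(1)-\Theta'(1-1/m)\le Cm^{-1/2}. \qquad ∎$$

## E. Proof of Proposition 1

Constants in this appendix may depend on the data. Let $u_a,v_a\in\mathbb R^d$ be the incoming and outgoing weights of neuron $a$. The empirical NTK at time $t$ is
$$\mathcal K_{n,t}(x,y)=\frac1n\sum_a\Big[s^2\phi(su_a\cdot x)\phi(su_a\cdot y)\,I+s^4(x\cdot y)\,\phi'(su_a\cdot x)\phi'(su_a\cdot y)\,v_av_a^\top\Big].$$
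At training inputs, each summand and its $x$-derivative are almost everywhere continuous functions of $(u_a,v_a)$ with polynomial growth. By the law of large numbers and dominated convergence, their averages converge in probability to $\mathcal KI$ and its $x$-derivative. The convergence is uniform over displacements of each neuron of size at most $Cn^{-1/2}(1+|v_a(0)|)$.

Let $r_j(t)=f_{n,t}(x_j)-x_j$. While the empirical Gram matrix has least eigenvalue at least $\lambda_{\min}(K)/2$, we have $|r_j(t)|\le Ce^{-ct}$. Integrating the gradient flow then bounds the displacements as above. With probability tending to one, the eigenvalue bound therefore holds for all time. On that event the weights converge and the limiting network fixes every example. Moreover $r(t)\to-e^{-tK}X$ in probability as $n\to\infty$, for each $t$.

As in Littwin et al. (2021), the input-output Jacobian evolves by the input derivative of the kernel:
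$$\frac{d}{dt}\,\partial_xf_{n,t}(x)=-\sum_j\partial_x\big[\mathcal K_{n,t}(x,x_j)\,r_j(t)\big].$$
Since $\phi'$ is Lipschitz, this holds for almost every $t$, with $\phi''$ set to zero at its exceptional points. The Jacobian starts at zero. Integrating in time and using the exponential bound on the residuals, we see that the trained Jacobian at $x_i$ converges in probability to the Jacobian of (2). Having spectral radius less than one is an open condition, and a fixed point of a $C^1$ map that satisfies it is an attractor. ∎
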